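\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ave}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}

\allowdisplaybreaks

\begin{document}
\title{Limits to the macroscopic impact of speed alignment in a Boltzmann-type follow-the-leader model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far speed alignment, acting without a target distance, can improve the traffic flow in the kinetic model of driver-assist vehicles by Piccoli, Tosin and Zanella. We consider a road without inflow, a symmetric noise and all the alignment controls which obey the same gain bound as theirs at the penetration rate $p$. We prove that by time $t$ any fixed quantile of a platoon covers a distance at most $t^{(1+2p)/(2+2p)+o(1)}$. We also prove that a road stretch retains a mass at least $t^{-(1+2p)/(3+2p)-o(1)}$, if initially the density is bounded below and the mean headway grows at most linearly from zero at the entrance. In the small-headway linearisation of the model the second exponent is optimal, as we show by an exact reduction of the kinetic equation. There, any positive penetration rate changes the power law of the clearance time, although the local flux law is the same for all $p$. The bounds hold for all global mild solutions, at every Knudsen number and without a closure assumption. Such solutions exist for all data if the interaction frequency is saturated at high density, and the bounds are uniform as the saturation is removed.
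\end{abstract}

\section{Introduction}
Field experiments indicate that a few automated vehicles can make a traffic stream much more regular~\cite{stern}. To decide what to expect from this technology, it is useful to know whether the improvement stays local or accumulates into shorter journeys, and which performances are out of reach for a whole class of controls.

Piccoli, Tosin and Zanella~\cite{PTZ} addressed the first question with a Boltzmann-type equation for the distribution of the headways. Their interactions combine a Follow-the-Leader (FTL) term, a multiplicative noise and a control, which acts with probability $p$. A parameter $\mu\in[0,\,1]$ divides the control between the alignment of the speeds ($\mu=0$) and the pursuit of a target distance ($\mu=1$). For quasi-invariant interactions, they found an inverse Gamma local equilibrium, whose variance divided by the squared mean is
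\begin{equation}
	\theta=\frac{1}{1+2p}.
	\label{eq:theta}
\end{equation}
The flux of this equilibrium hardly depends on $p$. They concluded that the controls reduce the local dispersion and leave the macroscopic trends essentially unchanged.

Hydrodynamic models with driver-assist controls have been derived in several related settings, including generic second order, Aw-Rascle-Zhang and multilane models~\cite{BKZ,CPiT,DTZ,TZ}. The effect of the drivers' noise on the macroscopic equations is discussed in~\cite{DT}, and other FTL-inspired equilibria are computed in~\cite{TZcut}. These macroscopic descriptions rest on closures at the local equilibrium. We are not aware of earlier bounds on travel times for the inhomogeneous kinetic equation of~\cite{PTZ}, with or without control. An algebraic slowdown is known for ballistic clustering without overtaking~\cite{BKR}, but there the exponent is inherited from the initial distribution of the speeds.

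In this paper we treat the case $\mu=0$, which includes the uncontrolled traffic, and we allow for any nonlinear, time-dependent or centralised alignment with the same gain bound as in~\cite{PTZ}. We obtain three results.
\begin{itemize}
\item \textit{Travel time} (Theorem~\ref{thm:travel}). In any stream with a rear end, a fixed quantile needs a time at least $\ell^{1+\theta-o(1)}$ to cover a large distance $\ell$. In particular, no alignment gives the bulk of a finite platoon a positive asymptotic speed.
\item \textit{Clearance time} (Theorem~\ref{thm:clear}). Consider a road stretch closed at its entrance $x=0$, with initial density bounded below and initial mean headway $O(x)$. Reducing the mass on it to a small value $m$ takes a time at least $m^{-(1+2\theta)+o(1)}$.
\item \textit{An extremal example} (Theorem~\ref{thm:example}, Corollary~\ref{cor:sharp}). In the small-headway linearisation of the model, the exponent $1+2\theta$ is attained. The control of~\cite{PTZ} attains it up to an error which vanishes in the quasi-invariant limit.
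\end{itemize}
Thus the variance~\eqref{eq:theta} is also a macroscopic quantity. The optimal clearance exponent $1+2\theta$ tends to $3$ as $p\to 0^+$, is about $2.67$ for $p=10\%$ and is $5/3$ for $p=100\%$.

Three restrictions should be stated at once. We claim nothing for $p\mu>0$. We prove global existence for general data only when the interaction frequency is saturated, at an arbitrarily high density; without saturation, the bounds apply to the global solutions that exist, among them our example. (Singularity formation and well-posedness are delicate already for noiseless local alignment, see~\cite{CSWX,CHLW}.) Finally, the optimality of the travel exponent $1+\theta$ is checked only for the formal hydrodynamic closure.

The proofs start from a weighted version of Bony's interaction functional~\cite{bony}, see also~\cite{BCP}, which controls the local dispersion of the speeds. We correct it with a truncated energy, which measures the dispersion that the noise must create. This gives a one-sided substitute for the closure, valid far from equilibrium and with the exact constant $\theta$. The example is modelled on the homoenergetic solutions of gas dynamics~\cite{JNV}, with dilations in place of Galilean transformations.

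Section~\ref{sect:binary} defines the controls and proves an inequality for a single interaction. Section~\ref{sect:kinetic} introduces the kinetic equation. Section~\ref{sect:bounds} contains the two lower bounds and Section~\ref{sect:example} the example. Section~\ref{sect:conclusions} lists some open questions.

\section{Binary interactions with speed alignment}
\label{sect:binary}
Let $s,\,s_\ast\geq 0$ be the headways of a vehicle and of its leader. We consider the interactions
\begin{equation}
	s'=s+\gamma\,(s_\ast-s)+s\eta, \qquad s_\ast'=s_\ast.
	\label{eq:binary}
\end{equation}
The noise $\eta$ is bounded and has a symmetric density with variance $\sigma^2>0$. We write $\ave{\cdot}$ for the average over $\eta$. The \textit{gain} $\gamma=\gamma(t,\,x,\,s,\,s_\ast,\,\Theta)$ may depend on time, position and an independent variable $\Theta\sim\operatorname{Bernoulli}(p)$, which tells whether the vehicle is equipped. We assume that $\gamma$ is measurable and symmetric in $(s,\,s_\ast)$, and that $0\leq\gamma\leq 1-\norm{\eta}_\infty$, so that $s'\geq 0$. Given $\theta\in(0,\,1]$, we call the gain \textit{$\theta$-admissible} if
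\begin{equation}
	\E_\Theta[\gamma(1-\gamma)]\leq\frac{1+\theta}{2\theta}\,\sigma^2 \qquad \text{for all } t,\,x,\,s,\,s_\ast.
	\label{eq:admissible}
\end{equation}
As the dependence on $(t,\,x)$ is arbitrary, feedbacks on the whole state of the traffic are covered.

In~\cite{PTZ} a vehicle has speed $s/(a+s)$, the control has cost $\nu$, and the quasi-invariant scaling is $a=\epsilon^{-1/2}$, $\nu=\epsilon^{-1}$, $\sigma^2=\epsilon$. For $\mu=0$, the controlled rule of that paper is~\eqref{eq:binary} with
\begin{equation}
	\gamma=\frac{\epsilon}{1+\epsilon\Theta}\left(\frac{1}{(1+\alpha s)(1+\alpha s_\ast)}+\Theta\right), \qquad \alpha:=\frac{1}{a}.
	\label{eq:PTZ}
\end{equation}
When referring to~\eqref{eq:PTZ} we take $\epsilon$ small and $\norm{\eta}_\infty\leq\frac{1}{2}$. Since $\E_\Theta[\gamma]\leq(1+p)\sigma^2$, this gain is $\theta$-admissible with $\theta$ given by~\eqref{eq:theta}. We regard $\alpha\geq 0$ as a free parameter. The value $\alpha=0$ gives the \textit{small-headway linearisation} $s\ll a$, in which the rule has the form of the exchange rules of~\cite{CPT}.

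\begin{remark}
Since $\gamma(1-\gamma)\leq\frac{1}{4}$, every gain is $\theta$-admissible with $\theta=\min\{1,\,2\sigma^2\}$. Hence the bounds below apply, with a smaller $\theta$, also to controls much stronger than~\eqref{eq:PTZ}.
\end{remark}

We normalise the speed as $V(s):=s/(1+\alpha s)$. For $f=f(s)\geq 0$ with $(1+s)f\in L^1(\R_+)$ we set
\begin{gather*}
	\rho:=\int f\,ds, \qquad q:=\int Vf\,ds, \qquad e:=\int sf\,ds, \qquad P:=\int sVf\,ds, \\
	D:=\frac{1}{2}\iint(s-s_\ast)(V-V_\ast)ff_\ast\,ds\,ds_\ast\geq 0,
\end{gather*}
where a star denotes evaluation at $s_\ast$. Thus $\rho$ is the density, $q$ the flux and $h=e/\rho$ the mean headway. Notice that $e=q+\alpha P$. The interaction operator is defined by
$$ \int\varphi\,Q(f,\,f)\,ds=\iint\E_\Theta\ave{\varphi(s')-\varphi(s)}ff_\ast\,ds\,ds_\ast. $$
The right-hand side vanishes for $\varphi=1$ and, by the symmetry of $\gamma$, for $\varphi=s$.

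For $R>0$ we introduce the following truncations of $s^2/2$ and of $e$:
$$ \psi_R(s):=Rs-R^2\log\left(1+\frac{s}{R}\right), \qquad J_R:=\int\frac{s}{(1+s/R)^2}f\,ds. $$
We have $0\leq\psi_R(s)\leq Rs$. Moreover, $s\geq V(s)$ and $(1+s/R)^{-2}\geq 1-2s/R$ imply
\begin{equation}
	J_R\geq q-\frac{2P}{R}.
	\label{eq:J}
\end{equation}

\begin{lemma} \label{lem:binary}
If the gain is $\theta$-admissible then
$$ \frac{2}{\sigma^2}\int\psi_R\,Q(f,\,f)\,ds\geq J_R^2-\frac{(1+2\alpha R)^2}{\theta}D. $$
\end{lemma}
\begin{proof}
Let $\bar{s}:=s+\gamma(s_\ast-s)$, $\bar{s}_\ast:=s_\ast+\gamma(s-s_\ast)$ and $g:=R^2/[(R+s)(R+s_\ast)]\in(0,\,1]$. Since $\bar{s}+\bar{s}_\ast=s+s_\ast$ and $\bar{s}\bar{s}_\ast=ss_\ast+\gamma(1-\gamma)(s-s_\ast)^2$,
\begin{align*}
	\psi_R(\bar{s})+\psi_R(\bar{s}_\ast)-\psi_R(s)-\psi_R(s_\ast) &= -R^2\log\left(1+\frac{\gamma(1-\gamma)(s-s_\ast)^2g}{R^2}\right) \\
	&\geq -\gamma(1-\gamma)(s-s_\ast)^2g.
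\end{align*}
By the symmetry of $\eta$ and the inequality $R/(R+\bar{s})\geq g$,
$$ \ave{\psi_R(\bar{s}+s\eta)}-\psi_R(\bar{s})=-\frac{R^2}{2}\ave{\log\left(1-\frac{s^2\eta^2}{(R+\bar{s})^2}\right)}\geq\frac{\sigma^2}{2}s^2g^2. $$
Symmetrising in $(s,\,s_\ast)$ and using~\eqref{eq:admissible}, we obtain
$$ \frac{2}{\sigma^2}\int\psi_R\,Q(f,\,f)\,ds\geq\iint\left[ss_\ast g^2-\frac{(s-s_\ast)^2}{2\theta}\bigl(g+\theta g(1-g)\bigr)\right]ff_\ast\,ds\,ds_\ast. $$
The first term integrates to $J_R^2$. In the second one, $g+\theta g(1-g)\leq\min\{1,\,2g\}$ because $\theta\leq 1$, while
$$ \frac{s-s_\ast}{V-V_\ast}=(1+\alpha s)(1+\alpha s_\ast)\leq 1+\frac{\alpha R+\alpha^2R^2}{g}. $$
The product of these two bounds is at most $1+2\alpha R+2\alpha^2R^2\leq(1+2\alpha R)^2$.
\end{proof}

\section{Boltzmann-type kinetic description}
\label{sect:kinetic}
We study the distribution function $f=f(t,\,x,\,s)$ on a road $0<x<L$ without inflow:
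\begin{equation}
	\partial_tf+V(s)\partial_xf=\cQ:=\frac{\lambda}{\sigma^2}\cdot\frac{Q(f,\,f)}{1+\delta\rho}, \qquad f|_{x=0}=0, \qquad f|_{t=0}=f_0.
	\label{eq:boltzmann}
\end{equation}
Here $1/\lambda>0$ is the Knudsen number and $\delta\in[0,\,1]$. The scaled equation of~\cite{PTZ}, with time measured in units of $a$, is the case $\delta=0$, $\lambda=a$. For $\delta>0$ the interaction frequency saturates at densities of order $1/\delta$, as in the approximation scheme of DiPerna and Lions~\cite{DL}.

Let $L<+\infty$, $f_0\geq 0$ and $(1+s)f_0\in L^1$. By a \textit{global solution} we mean a non-negative $f\in C(\R_+;\,L^1)$ which satisfies~\eqref{eq:boltzmann} integrated along the characteristics, and such that $\rho(\rho+e)/(1+\delta\rho)\in L^1((0,\,T)\times(0,\,L))$ for all $T$. The last condition says that the two terms of $(1+s)\cQ$ are separately integrable. Since $V\geq 0$, the restriction of a solution to a shorter road is a solution. A solution on the half-line is, by definition, a solution on every $(0,\,L)$. Unless otherwise stated, $L$ is finite.

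\begin{lemma} \label{lem:existence}
If $\delta>0$ then, for every such $f_0$ and every prescribed gain, there is a unique global solution.
\end{lemma}
\begin{proof}
As $\eta$ has a density, $Q$ is a bilinear map on $L^1(\R_+)$ of norm at most $2$. Hence $f\mapsto\cQ$ is Lipschitz continuous on the positive cone of $L^1$, with constant $6b$, where $b:=\lambda/(\sigma^2\delta)$. Add $bf$ to both sides of~\eqref{eq:boltzmann}. Since $\cQ+bf\geq 0$, the Picard iterates starting from zero are non-negative, and they converge on every bounded time interval to the unique fixed point. Since $\int s(\cQ+bf)\,ds=be$, each of them satisfies $\iint sf\leq\iint sf_0$. By Fatou's lemma, so does the limit.
\end{proof}

\subsection{The mass coordinate}
We label the position $x$ by the mass behind it, and we define
\begin{gather*}
	M(t,\,x):=\int_0^x\rho\,dy, \qquad Y(t,\,x):=\int_0^xe\,dy, \\
	X(t,\,m):=\abs{\{x\in(0,\,L):M(t,\,x)<m\}}, \qquad H(t,\,m):=\int_{\{M<m\}}e\,dx.
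\end{gather*}
Thus $X(t,\,m)$ is the position of the quantile $m$ and $H(t,\,m)$ is the total headway behind it. Since $e=0$ a.e. on each level set of $M(t,\,\cdot)$, the function $H(t,\,\cdot)$ is continuous and $Y=H(t,\,M)$. The two conservation laws read
\begin{equation}
	\partial_tM=-q, \qquad \partial_tY=-P.
	\label{eq:conservation}
\end{equation}

\begin{lemma} \label{lem:chain}
Let $\Psi(m,\,s)\geq 0$ be continuous and $C^1$ in $m$, with $\Psi+\abs{\partial_m\Psi}\leq C(1+s)$. Then $t\mapsto\iint\Psi(M,\,s)f\,ds\,dx$ is locally absolutely continuous, and its derivative is at most
$$ \int_0^L\left[\frac{1}{2}\iint(V-V_\ast)\bigl(\partial_m\Psi(M,\,s)-\partial_m\Psi(M,\,s_\ast)\bigr)ff_\ast\,ds\,ds_\ast
	+\int\Psi(M,\,s)\cQ\,ds\right]dx. $$
\end{lemma}
\begin{proof}
Extend $f_0$ and $\cQ$ by zero outside $(0,\,L)$. For $t\leq T$ we have $f(t,\,x,\,s)\leq\bar{f}(x-Vt,\,s)$, where
$$ \bar{f}(y,\,s):=f_0(y,\,s)+\int_0^T\abs{\cQ(t,\,y+Vt,\,s)}\,dt $$
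and $(1+s)\bar{f}\in L^1$. This shows that $\int_0^T(q+P)\,dt$ is bounded in $x$. By the change of variables $(t,\,x)\mapsto(x-Vt,\,x-V_\ast t)$, it also gives
\begin{equation}
	\int_0^T\!\!\int_0^L\!\!\iint(1+s)(1+s_\ast)\abs{V-V_\ast}ff_\ast\,ds\,ds_\ast\,dx\,dt\leq\norm{(1+s)\bar{f}}_{L^1}^2.
	\label{eq:crossing}
\end{equation}
The function $M$ is continuous and belongs to $W^{1,1}$. Hence it is absolutely continuous along a.e. characteristic, with derivative $V\rho-q=\int(V-V_\ast)f_\ast\,ds_\ast$. Apply the product rule to $\Psi(M,\,s)f$ along the characteristics and integrate, which~\eqref{eq:crossing} allows. The flux at $x=0$ vanishes and the outflow at $x=L$ is non-negative and integrable in time. Symmetrising in $(s,\,s_\ast)$ gives the claim.
\end{proof}

\begin{lemma} \label{lem:basic}
The function $H$ is non-increasing in $t$ and $X$ is non-decreasing in $t$. For $0<m<m_1$,
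\begin{align}
	(m_1-m)X(t,\,m) &\leq m_1X(0,\,m_1)+tH(0,\,m_1), \label{eq:X.by.H} \\
	tH(t,\,m) &\leq \bigl(m+\alpha H(0,\,m)\bigr)X(t,\,m). \label{eq:H.by.X}
\end{align}
\end{lemma}
\begin{proof}
For $H$, apply Lemma~\ref{lem:chain} to $\Psi=\phi(m)s$, with smooth non-increasing functions $\phi\geq 0$ converging to the indicator of $[0,\,m)$. For $X$, use $\partial_tM\leq 0$. Next,
$$ \frac{d}{dt}\int_0^L(m_1-M)_+\,dx=\int_{\{M<m_1\}}q\,dx\leq H(0,\,m_1), $$
whence~\eqref{eq:X.by.H}. Finally, $tH(t,\,m)\leq\int_0^t\int_{\{M<m\}}(q+\alpha P)\,dx\,dt'$. Only the points $x\leq X(t,\,m)$ contribute to this integral. By~\eqref{eq:conservation}, each contributes at most $m+\alpha H(0,\,m)$.
\end{proof}

\section{Lower bounds on travel and clearance times}
\label{sect:bounds}
Throughout this section, $f$ is a global solution with a $\theta$-admissible gain.

\subsection{A Lyapunov functional}
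We use two families of weights, with parameters $m_0,\,m_1>0$ and $n\geq 3$:
\begin{align}
	\phi(m) &= (m+m_0)^{-2}, & w(m) &= \frac{m+m_0}{2}, & \omega &= \frac{1}{2}; \label{eq:W1} \\
	\phi(m) &= \left(1-\frac{m}{m_1}\right)_+^n, & w(m) &= \frac{(m_1-m)_+}{n}, & \omega &= -\frac{1}{n}. \label{eq:W2}
\end{align}
In both cases $\chi:=-\phi'$ is non-negative and non-increasing. Where $\phi>0$,
$$ w'=\omega, \qquad \chi=\frac{\phi}{w}, \qquad (\phi w)'=-(1-\omega)\phi. $$
We denote by $\bar{w}$ the maximum of $w$ on $[0,\,M(0,\,L)]$. In space integrals, the weights are evaluated at $M(t,\,x)$. We set
$$ U(t):=\int_0^L\phi e\,dx. $$

\begin{lemma} \label{lem:lyapunov}
Let $\kappa>0$ and define $\theta_\kappa$ by
$$ \frac{1}{\theta_\kappa}=\frac{(1+2\alpha\kappa\bar{w})^2}{\theta}+\frac{2\kappa}{\lambda}. $$
Let $J:=J_R$ with $R=\kappa w(M)$, and $J:=0$ where $\phi=0$. There is a locally absolutely continuous function $G$ such that
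$$ \frac{\theta_\kappa}{\theta}U\leq G\leq U, \qquad G'\leq-\theta_\kappa\int_0^L\frac{\chi J^2}{1+\delta\rho}\,dx. $$
\end{lemma}
\begin{proof}
Let $c:=2\kappa\theta_\kappa/\lambda$, so that $1-c=(1+2\alpha\kappa\bar{w})^2\theta_\kappa/\theta$. Define $G:=\iint\Psi(M,\,s)f\,ds\,dx$ with
$$ \Psi(m,\,s):=\phi(m)s-\frac{2\theta_\kappa}{\lambda}\chi(m)\psi_{\kappa w(m)}(s), $$
and $\Psi:=0$ where $\phi=0$. From $0\leq\psi_R\leq Rs$ we get $(1-c)\phi s\leq\Psi\leq\phi s$, which gives the bounds on $G$. With $y:=s/(s+\kappa w)\in[0,\,1]$, we compute
$$ \partial_s\Psi=\phi(1-cy), \qquad \partial_m\partial_s\Psi=-\chi+c\chi\bigl(y+\omega y(1-y)\bigr)\in[-\chi,\,-(1-c)\chi]. $$
In particular $\abs{\partial_m\Psi}\leq\chi s$. Thus Lemma~\ref{lem:chain} applies, and the first term in its bracket is at most $-(1-c)\chi D$. By $\int s\cQ\,ds=0$ and Lemma~\ref{lem:binary}, the second term is at most
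$$ \frac{\chi}{1+\delta\rho}\left(-\theta_\kappa J^2+(1-c)D\right). $$
Adding the two bounds concludes the proof.
\end{proof}

We use this functional in two ways. With $\kappa$ large, it gives a weak decay which needs no smallness assumption.

\begin{lemma} \label{lem:weak}
Let $m,\,d,\,t_1>0$, $m_1:=m+2d$, and let $\kappa>0$ satisfy $\kappa\geq 12H(0,\,m_1)/d^2$. With $\theta_\kappa$ computed for the weight~\eqref{eq:W2} with $n=3$,
$$ \int_{t_1}^{+\infty}\frac{X(t,\,m)}{t^2}\,dt\leq\frac{X(t_1,\,m+d)+d}{t_1}+\frac{2m_1^3}{\theta_\kappa d^4}H(t_1,\,m_1). $$
\end{lemma}
\begin{proof}
Let $\tau(x):=\inf\{t:M(t,\,x)<m\}$ and let $\Omega$ be the set of the points $x\in(X(t_1,\,m+d),\,L)$ with $\tau(x)<+\infty$. By Fubini's theorem, the left-hand side is at most $X(t_1,\,m+d)/t_1+\int_\Omega dx/\tau(x)$.

For a.e. $x\in\Omega$ there is a time interval $I_x\subset[t_1,\,\tau(x)]$ in which $M(\cdot,\,x)$ decreases from $m+d$ to $m$. In it, $w\geq d/3$ and $\chi\geq 3d^2/m_1^3$. By~\eqref{eq:conservation}, $\int_{I_x}q\,dt=d$ and $\int_{I_x}P\,dt\leq H(0,\,m_1)$. Hence~\eqref{eq:J} and the choice of $\kappa$ give $\int_{I_x}J\,dt\geq d/2$. Using $J^2/(1+\delta\rho)\geq 2lJ-l^2(1+\delta\rho)$ with $l=d/(2\tau(x))$, we find
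$$ \int_{I_x}\frac{J^2}{1+\delta\rho}\,dt\geq\frac{d^2}{4}\left(\frac{1}{\tau(x)}-\int_{I_x}\frac{\rho}{t^2}\,dt\right). $$
At each time, the region $m\leq M\leq m+d$ has mass at most $d$. Integrating over $\Omega$ and applying Lemma~\ref{lem:lyapunov}, we conclude that
\[ \frac{3\theta_\kappa d^4}{4m_1^3}\left(\int_\Omega\frac{dx}{\tau(x)}-\frac{d}{t_1}\right)\leq G(t_1)\leq H(t_1,\,m_1). \qedhere \]
\]
\end{proof}

Once $H$ is small we can take $\kappa$ small, so that $\theta_\kappa$ is close to $\theta$. This gives a power law.

\begin{lemma} \label{lem:power}
Fix a weight, times $0\leq t_0<T$, a number $\zeta\in(0,\,\frac{1}{2}]$ and a positive constant $z\geq\int_0^{M(0,L)}\phi w\,dm$. Set
$$ Z(t):=z+\int_0^L\phi w\,dx, \qquad b(m):=\int_m^{+\infty}\abs{\chi'(m')}H(t_0,\,m')\,dm'. $$
Assume that, for some $K>0$,
\begin{equation}
	\int_0^Lb(M)\,dx\leq KZ \quad \text{in } [t_0,\,T], \qquad K\left(\frac{1}{\lambda}+\alpha\bar{w}\right)\leq\frac{\zeta^2}{500}.
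	\label{eq:small}
\end{equation}
Then, with $\beta:=(1-\zeta)\theta/(1-\omega)$,
$$ Z(T)^{1+\beta}\leq Z(t_0)^\beta\bigl(Z(t_0)+10\,U(t_0)T\bigr). $$
\end{lemma}
\begin{proof}
Take $\kappa:=56K/\zeta$ in Lemma~\ref{lem:lyapunov}. Then $\kappa/\lambda$ and $\alpha\kappa\bar{w}$ are at most $\zeta/8$. Hence $\theta/\theta_\kappa\leq 1+7\zeta/8$ and
\begin{equation}
	\left(1-\frac{\zeta}{8}\right)\theta_\kappa\geq(1-\zeta)\theta.
	\label{eq:theta.kappa}
\end{equation}
Let $W:=\int_0^L\phi J\,dx$. Since $\int_0^L\phi w(1+\delta\rho)\,dx\leq Z$, the Cauchy-Schwarz inequality gives $G'\leq-\theta_\kappa W^2/Z$. Moreover $W^2\geq U(2W-U)_+$ and $U\geq G$, so that
\begin{equation}
	G'\leq-\theta_\kappa G\,\frac{(2W-U)_+}{Z}.
	\label{eq:G}
\end{equation}
By~\eqref{eq:J} and $\alpha R\leq 1$, we have $2J-e\geq q-(\alpha+4/R)P\geq q-5P/R$. As $Z'=(1-\omega)\int_0^L\phi q\,dx$, it follows that
$$ 2W-U\geq\frac{Z'}{1-\omega}-\frac{5}{\kappa}\int_0^L\chi P\,dx. $$

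The last term accounts for the fast vehicles, and we bound it by a time derivative. Let $B:=\int_0^L(b(M)-\chi Y)\,dx$. For $t\geq t_0$ we have $Y\leq H(t_0,\,M)$. Also $\chi(m)H(t_0,\,m)\leq b(m)$, because $H$ is non-decreasing in $m$. Therefore $0\leq B\leq KZ$ and, by~\eqref{eq:conservation},
$$ B'=\int_0^L\abs{\chi'}\bigl(H(t_0,\,M)-Y\bigr)q\,dx+\int_0^L\chi P\,dx\geq\int_0^L\chi P\,dx. $$
Since $5(1-\omega)\leq 7$, the function $\tilde{Z}:=Z-5(1-\omega)B/\kappa$ satisfies
$$ \left(1-\frac{\zeta}{8}\right)Z\leq\tilde{Z}\leq Z, \qquad \tilde{Z}'\leq(1-\omega)(2W-U). $$
Now~\eqref{eq:theta.kappa} and~\eqref{eq:G} give $G'\leq-\beta G(\tilde{Z}')_+/\tilde{Z}$. Hence $G\tilde{Z}^\beta$ is non-increasing in $[t_0,\,T]$. As $\beta\leq 2$ and $\zeta\leq\frac{1}{2}$, we deduce $UZ^\beta\leq 2U(t_0)Z(t_0)^\beta$. Finally $Z'\leq\frac{4}{3}U$, so that $(Z^{1+\beta})'\leq 10\,U(t_0)Z(t_0)^\beta$.
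\end{proof}

\subsection{Travel time of a platoon}
\begin{theorem} \label{thm:travel}
Let $f$ be a global solution to~\eqref{eq:boltzmann} on the half-line, with a $\theta$-admissible gain and initial mass $\bar{m}\in(0,\,+\infty]$. For all $m\in(0,\,\bar{m})$ and $\zeta>0$ there is $t_\ast$ such that
$$ X(t,\,m)\leq t^{\frac{1}{1+\theta}+\zeta} \qquad \text{for } t\geq t_\ast. $$
The time $t_\ast$ depends only on $m$, $\zeta$, $f_0$, $\theta$, $\lambda$, $\alpha$. For $\theta$ as in~\eqref{eq:theta}, $\frac{1}{1+\theta}=\frac{1+2p}{2+2p}$.
\end{theorem}
\begin{proof}
For $m<\bar{m}$, the quantities $X(0,\,m)$ and $H(0,\,m)$ are bounded uniformly in $L$. We work on $(0,\,L)$ with constants independent of $L$, and let $L\to+\infty$ at the end. By~\eqref{eq:X.by.H}, $X(t,\,m)\leq C(1+t)$ for each $m<\bar{m}$.

\textit{Step 1: logarithmic decay.} Let $\xi(t,\,m):=(1+X(t,\,m))/t$. For $m<m_1<\bar{m}$ and $t_1\geq 1$, Lemma~\ref{lem:weak} and~\eqref{eq:H.by.X} give
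$$ \int_{t_1}^{+\infty}\xi(t,\,m)\,\frac{dt}{t}\leq C\xi(t_1,\,m_1). $$
We apply this three times, with increasing masses below $\bar{m}$. By Fubini's theorem, we obtain $\int_1^{+\infty}\xi(t,\,m)(\log t)^2\,dt/t\leq C$. Since $H\leq C\xi$ by~\eqref{eq:H.by.X} and $H$ is non-increasing in time,
\begin{equation}
	H(t,\,m)\leq\frac{C}{(\log t)^3} \qquad (t>1)
	\label{eq:log3}
\end{equation}
for each $m<\bar{m}$.

\textit{Step 2: power law.} Fix $m<m_1<\bar{m}$ and $\zeta\leq\frac{1}{4}$. For $T$ large, take $t_0:=T^\zeta$ and the weight~\eqref{eq:W2} with $n:=\lceil\zeta\log T\rceil$. With $u:=(1-M/m_1)_+$,
$$ \phi w=\frac{m_1}{n}u^{n+1}, \qquad b(M)\leq H(t_0,\,m_1)\chi=H(t_0,\,m_1)\frac{n}{m_1}u^{n-1}. $$
Treating separately $u\geq\exp(-1/\zeta)$ and $u<\exp(-1/\zeta)$, we see that
$$ u^{n-1}\leq\exp(2/\zeta)\left(u^{n+1}+\frac{1}{T}\right). $$
For $t\leq T$, the set $\{u>0\}$ has length $X(t,\,m_1)\leq CT$. Hence, if $z$ is a large enough constant, the first condition in~\eqref{eq:small} holds for every $K\geq\exp(2/\zeta)\,n^2H(t_0,\,m_1)/m_1^2$. By~\eqref{eq:log3} we may take $K=C_\zeta/\log T$, so the second condition holds too for $T$ large.

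Since $Z(t_0)\leq CT^\zeta$ and $U(t_0)\leq C$, Lemma~\ref{lem:power} yields $Z(T)\leq CT^{\zeta+1/(1+\beta)}$. Here $\beta=(1-\zeta)\theta n/(n+1)\geq(1-2\zeta)\theta$ for $T$ large. Therefore
$$ X(T,\,m)\leq\frac{n}{m_1}\left(1-\frac{m}{m_1}\right)^{-n-1}Z(T)\leq T^{\frac{1}{1+\theta}+C\zeta} $$
for all large $T$, with $C$ independent of $\zeta$. As $\zeta$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{remark}
For the gain~\eqref{eq:PTZ}, Theorem~\ref{thm:travel} and~\eqref{eq:H.by.X} give $H(t,\,m)\leq t^{-1/(2+2p)+o(1)}$. The total headway of a finite platoon is conserved. Hence it is eventually carried by a vanishing fraction of the vehicles, at the front, while the mean speed of all the others tends to zero.
\end{remark}

\subsection{Clearance time of a road stretch}
\begin{theorem} \label{thm:clear}
Let $f$ be a global solution to~\eqref{eq:boltzmann} on $(0,\,L)$ with a $\theta$-admissible gain. Assume that $\rho(0,\,x)\geq\bar{\rho}$ and $h(0,\,x)\leq kx$ for some $\bar{\rho},\,k>0$. For all $\zeta>0$ there is $t_\ast$ such that
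$$ \int_0^L\rho(t,\,x)\,dx\geq t^{-\frac{1}{1+2\theta}-\zeta} \qquad \text{for } t\geq t_\ast. $$
The time $t_\ast$ depends only on $\zeta$, $\bar{\rho}$, $k$, $L$, $\theta$, $\lambda$, $\alpha$ and the initial mass $\bar{m}$. For $\theta$ as in~\eqref{eq:theta}, $\frac{1}{1+2\theta}=\frac{1+2p}{3+2p}$.
\end{theorem}
\begin{proof}
The assumptions give $X(0,\,m)\leq m/\bar{\rho}$ and $H(0,\,m)\leq km^2/\bar{\rho}$ for all $m>0$.

\textit{Step 1: logarithmic decay.} For $m\leq\bar{m}$, apply Lemma~\ref{lem:weak} with $d=m$, $t_1=1$ and $\kappa=108k/\bar{\rho}$. Since $\bar{w}\leq\bar{m}$, the constant $\theta_\kappa$ is bounded below uniformly in $m$. By~\eqref{eq:X.by.H}, $X(1,\,2m)\leq Cm$. Hence $\int_1^{+\infty}X(t,\,m)\,dt/t^2\leq Cm$, and~\eqref{eq:H.by.X} gives
\begin{equation}
	H(t,\,m)\log t\leq\int_1^tH(t',\,m)\,\frac{dt'}{t'}\leq C_1m^2 \qquad (t>1).
	\label{eq:log1}
\end{equation}
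This extends to $m>\bar{m}$, because there $H(t,\,m)=H(t,\,\bar{m})$.

\textit{Step 2: power law.} Let $\zeta\leq\frac{1}{2}$. For $T$ large, take the weight~\eqref{eq:W1} with $m_0:=\bar{m}/T$, and $z:=\frac{1}{2}\log(1+T)$. Then $\bar{w}\leq\bar{m}$ and, by~\eqref{eq:log1},
$$ \phi w=\frac{1}{2(m+m_0)}, \qquad b(m)\leq\frac{C_1}{\log t_0}\int_m^{+\infty}\frac{6\,dm'}{(m'+m_0)^2}=\frac{12C_1}{\log t_0}\phi w. $$
Thus~\eqref{eq:small} holds with $K=12C_1/\log t_0$, for a large time $t_0$ independent of $T$.

From $M(0,\,x)\geq\bar{\rho}x$ we get $Z(0)\leq C\log T$ and
$$ U(0)\leq\frac{k}{\bar{\rho}}\int_0^L\frac{\rho(0,\,x)}{M(0,\,x)+m_0}\,dx\leq C\log T. $$
By Lemma~\ref{lem:chain}, $U$ is non-increasing, and $Z'\leq U$. So $Z(t_0)$ and $U(t_0)$ are also at most $C\log T$. Lemma~\ref{lem:power}, with $\beta=2(1-\zeta)\theta$, now gives
$$ \frac{L}{2\left(M(T,\,L)+\bar{m}/T\right)}\leq Z(T)\leq CT^{\frac{1}{1+\beta}}\log T. $$
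Since $\beta>0$, the term $\bar{m}/T$ can be absorbed for $T$ large. As $\zeta$ is arbitrarily small, the claim follows.
\end{proof}

\section{An extremal example}
\label{sect:example}
Let $\alpha=0$, and let the gain depend only on $\Theta$. Then~\eqref{eq:boltzmann} is invariant under the dilations $f\mapsto\ell f(t,\,\ell x,\,\ell s)$. We look for invariant solutions:
\begin{equation}
	f(t,\,x,\,s)=\frac{1}{x}F\left(t,\,\frac{s}{x}\right).
	\label{eq:ansatz}
\end{equation}
Their density is uniform in space and their mean headway is proportional to $x$, so they fulfil the initial conditions of Theorem~\ref{thm:clear}. For instance, the initial datum may be at each point the inverse Gamma equilibrium of~\cite{PTZ}, with density $\bar{\rho}$ and mean $kx$.

\begin{theorem} \label{thm:example}
Let $\alpha=0$, $\lambda>0$ and $\delta\in[0,\,1]$. Assume that $\gamma=\gamma(\Theta)$ satisfies~\eqref{eq:admissible} with equality, for some $\theta\in(0,\,+\infty)$. For every non-zero $F_0\geq 0$ with $(1+r^2)F_0\in L^1(\R_+)$, there is a global solution of the form~\eqref{eq:ansatz} on the half-line, with $F(0,\,\cdot)=F_0$. Its density satisfies
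$$ \rho(t,\,x)\leq C(1+t)^{-\frac{1}{1+2\theta}}. $$
\end{theorem}
\begin{proof}
Write $r=s/x$ and $A_j:=\int r^jF\,dr$, so that $\rho=A_0$. Free transport without inflow acts on~\eqref{eq:ansatz} through the semigroup
$$ S_tF(r):=\frac{1}{1-rt}F\left(\frac{r}{1-rt}\right) \quad \text{if } rt<1, \qquad S_tF(r):=0 \quad \text{otherwise}, $$
for which
\begin{equation}
	\int r^jS_tF\,dr=\int\frac{r^j}{(1+rt)^{j+1}}F\,dr.
	\label{eq:semigroup}
\end{equation}
As the rule~\eqref{eq:binary} is now linear in $(s,\,s_\ast)$, equation~\eqref{eq:boltzmann} reduces to
$$ F(t)=S_tF_0+\frac{\lambda}{\sigma^2}\int_0^tS_{t-t'}\frac{Q(F,\,F)(t')}{1+\delta A_0(t')}\,dt'. $$
In $L^1((1+r^2)\,dr)$, the operators $S_t$ are positive contractions and $Q$ is a bounded bilinear map. The loss rate depends only on time. So the contraction principle gives a non-negative local solution, with $F(t)\geq\exp(-Ct)S_tF_0$. The solution is global, because $A_0$ is non-increasing and $\norm{Q(F,\,F)}\leq CA_0\norm{F}$. In particular, $A_0,\,A_1>0$ at all times.

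By~\eqref{eq:semigroup}, $A_3$ is locally integrable in time and, a.e.,
$$ A_0'=-A_1, \qquad A_1'=-2A_2, \qquad A_2'=-3A_3+\frac{\lambda}{\theta}\cdot\frac{(1+\theta)A_1^2-A_0A_2}{1+\delta A_0}. $$
Here we have used $\int r^2Q(F,\,F)\,dr=\sigma^2A_0A_2-2\E_\Theta[\gamma(1-\gamma)](A_0A_2-A_1^2)$. Consider
$$ N:=\frac{A_2}{A_0A_1}-\frac{A_1}{2A_0^2}, $$
which is positive since $A_1^2\leq A_0A_2$. Using $A_3\geq A_2^2/A_1$, we compute
$$ N'\leq-\frac{1}{A_0}\left(\frac{A_2}{A_1}-\frac{A_1}{A_0}\right)^2
	+\frac{\lambda}{\theta(1+\delta A_0)}\left((1+\theta)\frac{A_1}{A_0}-\frac{A_2}{A_1}\right). $$
Since $A_0$ decreases, this implies
$$ \frac{d}{dt}\bigl[(1+\delta A_0)N\bigr]\leq\frac{\lambda}{2\theta}\,\frac{d}{dt}\log\frac{A_1}{A_0^{2+2\theta}}. $$
Integrating and using $N>0$, we get $A_1\geq cA_0^{2+2\theta}$ for some $c>0$. Thus $A_0'\leq-cA_0^{2+2\theta}$, which gives the claim.
\end{proof}

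\begin{corollary} \label{cor:sharp}
Let $\alpha=0$, $p\in(0,\,1]$ and $\norm{\eta}_\infty\leq\frac{1}{2}$, and let $\sigma^2=\epsilon$ be small enough, depending on $p$. Consider the solutions of Theorem~\ref{thm:example} with a given $F_0$.
\begin{enumerate}
\item[(i)] There is a $\frac{1}{1+2p}$-admissible gain, equal to~\eqref{eq:PTZ} for the unequipped vehicles, such that
$$ \lim_{t\to+\infty}\frac{\log M(t,\,L)}{\log t}=-\frac{1+2p}{3+2p}. $$
Hence the exponent of Theorem~\ref{thm:clear} cannot be improved.
\item[(ii)] Let $M_p(t)$ be the mass on $(0,\,L)$ for the gain~\eqref{eq:PTZ}, and $M_0(t)$ the mass without control. Then
$$ M_p(t)\leq Ct^{-\frac{1+2p}{3+2p}+O(\epsilon)}, \qquad M_0(t)\geq t^{-\frac{1}{3}-o(1)}. $$
In particular, $M_p(t)/M_0(t)$ tends to zero at least as fast as a negative power of $t$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\gamma(0)=\epsilon$ and let $\gamma(1)$ be the smaller root of $\gamma(1-\gamma)=2\epsilon+(1-p)\epsilon^2/p$. Then~\eqref{eq:admissible} is an equality with $\theta=1/(1+2p)$, and Theorems~\ref{thm:clear} and~\ref{thm:example} both apply.

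For (ii), the gain~\eqref{eq:PTZ} with $\alpha=0$ gives equality in~\eqref{eq:admissible} when
$$ \frac{1}{\theta}=2(1-\epsilon)\left(1-p+\frac{2p}{(1+\epsilon)^2}\right)-1=1+2p+O(\epsilon). $$
Apply Theorem~\ref{thm:example} to $M_p$, and Theorem~\ref{thm:clear} with $\theta=1$ to $M_0$.
\end{proof}

For $\alpha=0$ the flux is $q=\rho h$, whatever the control. Therefore the effect in Corollary~\ref{cor:sharp} cannot be detected by comparing the fluxes of local equilibria with the same density and mean headway.

\begin{remark}[The nonlinear model]
For $\delta>0$, the effect is unbounded also with $\alpha>0$ and the gain~\eqref{eq:PTZ}. Let $f$ be the solution with initial datum $x^{-1}F_0(s/x)$. Then $\ell f(t,\,\ell x,\,\ell s)$ solves~\eqref{eq:boltzmann} on $(0,\,1)$ with the same datum and with $\alpha\ell$ in place of $\alpha$. As $\ell\to 0^+$, the transport semigroup converges strongly in $L^1$. So does the interaction operator, because $\eta$ has a density. The Lipschitz constant in Lemma~\ref{lem:existence} does not depend on $\ell$, hence Gr\"onwall's inequality gives $M(t,\,\ell)/\ell\to A_0(t)$ for each $t$. Choosing first $t$ large and then $\ell$ small, we make the ratio of the controlled to the uncontrolled mass on $(0,\,\ell)$ as small as we wish.
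\end{remark}

\begin{remark}[Second order hydrodynamics]
For $\alpha=0$, the formal closure at the local equilibrium is
$$ \partial_t\rho+\partial_x(\rho h)=0, \qquad \partial_t(\rho h)+(1+\theta)\partial_x(\rho h^2)=0. $$
The pressure $\theta\rho h^2$ transfers headway from the rear to the front, which explains the slowdown. For each $j>0$ this system has the solution
$$ \rho=x^{j-1}(1+t)^{-cj}, \qquad h=\frac{cx}{1+t}, \qquad c=\frac{1}{1+(1+j)\theta}, $$
whose quantiles grow like $t^c$. The case $j=1$ corresponds to Theorem~\ref{thm:example}. As $j\to 0^+$, $c$ tends to the exponent of Theorem~\ref{thm:travel}. This suggests that the latter is optimal too, but we have not proved it for the kinetic equation.
\end{remark}

\section{Conclusions}
\label{sect:conclusions}
We have bounded from below the travel and clearance times of the global solutions to the model of~\cite{PTZ}, uniformly over the alignment controls with a given gain bound. The exponents are determined by the same number $1/(1+2p)$ which measures the local dispersion of the headways. In the small-headway linearisation, the clearance exponent is attained by a constant gain. There, alignment shortens the clearance time by an unbounded factor, and nonlinear or centralised designs cannot improve the exponent without a larger gain.

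It remains open whether the travel exponent is attained at the kinetic level, and whether global solutions exist for all data when $\delta=0$. It would also be interesting to find the time scale on which a weak target-distance term, which destroys the conservation of the headway, stops the slowdown.

\begin{thebibliography}{99}
\bibitem{BKR} E.~Ben-Naim, P.~L. Krapivsky, and S.~Redner. Kinetics of clustering in traffic flows. \textit{Phys. Rev. E}, 50, 1994. arXiv:cond-mat/9402054.

\bibitem{BCP} A.~Biryuk, W.~Craig, and V.~Panferov. Strong solutions of the Boltzmann equation in one spatial dimension. \textit{C. R. Math. Acad. Sci. Paris}, 342, 2006.

\bibitem{bony} J.-M. Bony. Solutions globales born\'ees pour les mod\`eles discrets de l'\'equation de Boltzmann, en dimension 1 d'espace. \textit{Journ\'ees \'Equations aux D\'eriv\'ees Partielles}, 1987.

\bibitem{BKZ} R.~Borsche, A.~Klar, and M.~Zanella. Kinetic-controlled hydrodynamics for multilane traffic models. arXiv:2012.11453.

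\bibitem{CSWX} J.~A. Carrillo, R.~Shu, L.~Wang, and W.~Xu. To blow-up or not to blow-up for a granular kinetic equation. arXiv:2403.12735.

\bibitem{CHLW} R.~Cheng, S.-Y. Ha, J.~Lee, and Z.~Wang. On the kinetic equation arising from the large-scale limit of the Cucker-Smale model. arXiv:2602.14685.

\bibitem{CPiT} F.~A. Chiarello, B.~Piccoli, and A.~Tosin. Multiscale control of generic second order traffic models by driver-assist vehicles. arXiv:2008.07439.

\bibitem{CPT} S.~Cordier, L.~Pareschi, and G.~Toscani. On a kinetic model for a simple market economy. \textit{J. Stat. Phys.}, 120, 2005.

\bibitem{DT} G.~Dimarco and A.~Tosin. The Aw-Rascle traffic model: Enskog-type kinetic derivation and generalisations. \textit{J. Stat. Phys.}, 178, 2020. arXiv:1906.10665.

\bibitem{DTZ} G.~Dimarco, A.~Tosin, and M.~Zanella. Kinetic derivation of Aw-Rascle-Zhang-type traffic models with driver-assist vehicles. arXiv:2101.04066.

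\bibitem{DL} R.~J. DiPerna and P.-L. Lions. On the Cauchy problem for Boltzmann equations: global existence and weak stability. \textit{Ann. of Math.}, 130, 1989.

\bibitem{JNV} R.~D. James, A.~Nota, and J.~J.~L. Vel\'azquez. Self-similar profiles for homoenergetic solutions of the Boltzmann equation: particle velocity distribution and entropy. \textit{Arch. Ration. Mech. Anal.}, 231, 2019.

\bibitem{PTZ} B.~Piccoli, A.~Tosin, and M.~Zanella. Model-based assessment of the impact of driver-assist vehicles using kinetic theory. \textit{Z. Angew. Math. Phys.}, 71, 2020. arXiv:1911.04911.

\bibitem{stern} R.~E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments. \textit{Transportation Res. Part C}, 89, 2018.

\bibitem{TZ} A.~Tosin and M.~Zanella. Kinetic-controlled hydrodynamics for traffic models with driver-assist vehicles. \textit{Multiscale Model. Simul.}, 17, 2019. arXiv:1807.11476.

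\bibitem{TZcut} A.~Tosin and M.~Zanella. Boltzmann-type description with cutoff of Follow-the-Leader traffic models. arXiv:1912.07417.
\end{thebibliography}

\end{document}
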